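\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{An Iterated Logarithm Speed Limit for Controlling Cybersecurity Dynamics from Sample-States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Speed Limit for Control from Sample-States}
\institute{}
\maketitle

\begin{abstract}
This paper asks which convergence speeds a switching defense can realize when it sees only independent Boolean samples of the mean-field dynamics, taken at a fixed period, and does not know the attack strength. On strongly connected networks we find a gap. For every rule and almost every attack strength, almost surely, the expected number of compromised nodes in round $k$ either decays exponentially or infinitely often exceeds a positive multiple of $\log\log k/k$. For rules that switch all nodes together, with the epidemic threshold between the two defense levels, the best multiple is $H/(1-e^{-H})$, where $H$ is the sampling period times the difference of the levels. A rule that knows nothing about the network attains this constant, at the least long-run cost possible for such rules.
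\end{abstract}

\section{Introduction}
A strict defense cleans a network quickly but is expensive to maintain. It is therefore natural to alternate between a strict and a relaxed setting, and to use the strict one just often enough to reach a chosen convergence speed.

In the framework of cybersecurity dynamics, Liu, Lu and Lang \cite{LLL} do this by comparing the compromise probability of each node with a decaying criterion function. Probabilities cannot be observed, so they go on to estimate them from Boolean \emph{sample-states} in a growing time window, and they test the combination numerically. This step contains a conflict: the better the defense works, the fewer compromised samples remain to steer it. Which criterion functions can still be followed?

\subsection{Our Contributions}
We keep the nonlinear dynamics, the two defense levels $\beta_-<\beta_+$, the sampling period $h$ and the sampling model of \cite{LLL}. We assume that the network is strongly connected, and we multiply all attack probabilities by one unknown strength $\theta$. Let $I_k$ be the sum of the compromise probabilities at time $kh$.

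First, a prescribed exponential speed cannot be tracked. For almost every $\theta$ it is realized with probability zero. A rule that guarantees at least that speed on an interval of strengths defends against the largest of them, whatever the true one is (Theorem~\ref{thm:exp}).

Second, there is a gap among the slower speeds. For every rule and almost every $\theta$, almost surely, either $I_k$ decays exponentially or
\[
\limsup_{k\to\infty}\frac{kI_k}{\log\log k}\ge c_0>0
\]
(Theorem~\ref{thm:gap}). The rule may be centralized and randomized, and may know everything except $\theta$. Thus decay of exact order $1/k$, $1/k^2$ or $e^{-\sqrt k}$ does not occur. If the rule switches all nodes together, the bound holds with
\[
c^*=\frac{H}{1-e^{-H}},\qquad H=h(\beta_+-\beta_-),
\]
a constant that does not depend on the network.

Third, $c^*$ is sharp for these rules when the epidemic threshold lies strictly between $\beta_-$ and $\beta_+$. We construct a rule that only counts compromised samples, has the least long-run cost among convergent rules of this kind, and makes the upper limit equal to $c^*$ for almost every such $\theta$ (Theorem~\ref{thm:rule}).

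Note that \cite{LLL} assumes that $\beta_-$ alone gives convergence. Theorem~\ref{thm:exp} is the relevant result in that regime. The other two theorems are of interest when $\beta_-$ alone is insufficient.

\subsection{Related Work}
The dynamics comes from \cite{LPX}, and its global convergence was proved in \cite{ZLX}. Cheap defenses for known parameters are computed in \cite{Preciado,Mai}. Walsh et al.\ \cite{Walsh} eliminate an epidemic with unknown parameters by adaptive gains, using exact states. Hoffmann and Caramanis \cite{HC} show that noisy observations can make a stochastic epidemic much harder to cure. Limits on detecting resurgence at low incidence, and on the value of prevalence feedback, appear in \cite{PD,PCPL}. To our knowledge, neither the gap nor an almost sure envelope for control from sample-states has been obtained before.

Several of our tools are borrowed. Iterated logarithm lower bounds for sequential decisions go back to Farrell \cite{Farrell}, and the exclusion of a null set of parameters to Le Cam's treatment of superefficiency \cite{LeCam}. We also use Shtarkov's sum of maximized likelihoods \cite{Shtarkov}. Our rule combines a Robbins--Monro recursion \cite{RM} with sigma-delta modulation \cite{Gray}. Lai and Robbins \cite{LR} proved iterated logarithm laws for such recursions in regression. Our setting differs in that the quantity being driven to zero is also the rate at which informative samples arrive.

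\subsection{Paper Outline}
Section~\ref{sec:model} states the problem. Section~\ref{sec:limits} proves the speed limits. Section~\ref{sec:rule} designs and analyzes the matching rule. Section~\ref{sec:end} closes with open problems.

\section{Problem Statement}\label{sec:model}

\subsection{Review of the Push-based Dynamics}
Let $G=(V,E)$ be a strongly connected directed graph with $n\ge2$ nodes and no loops. Put $K_{vu}=\gamma_{uv}\in(0,1]$ if $(u,v)\in E$, and $K_{vu}=0$ otherwise. For an attack strength $\theta\in(0,1]$, the compromise probabilities obey
\begin{equation}\label{eq:dyn}
\frac{{\rm d}i_v}{{\rm d}t}=-\beta_v(t)i_v+(1-i_v)\Big[1-\prod_u(1-\theta K_{vu}i_u)\Big],
\qquad i(0)\in[0,1]^n\setminus\{0\},
\end{equation}
where $\beta_v(t)\in\{\beta_-,\beta_+\}$ and $0<\beta_-<\beta_+$. Let $\lambda$ be the Perron root of $K$, and put
\[
\rho=\rho(\theta)=\frac{\theta\lambda-\beta_-}{\beta_+-\beta_-}.
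\]
The epidemic threshold $\theta\lambda$ lies strictly between the two levels exactly when $0<\rho<1$.

\subsection{Problem Statement: Control from Sample-States}
\emph{Round} $k$ is the interval $[kh,(k+1)h)$. At its start the defender sees $\chi_v(k)\in\{0,1\}$ for each $v$. As in \cite[Sect.~4.1]{LLL}, given the past these samples are independent with means $i_v(kh)$, and they affect \eqref{eq:dyn} only through the control. A sample equal to $1$ is an \emph{alarm}, and the sequence of all samples is the \emph{record}.

A \emph{rule} chooses every $\beta_v$ for round $k$ as a measurable function of $\chi(0),\dots,\chi(k)$ and an independent random seed. It may depend on all the data except $\theta$. Every rule is Zeno-free. Its sequence of choices is the \emph{schedule}. We write $\Pp_\theta$ for the law of the seed and the record.

Put $I(t)=\|i(t)\|_1$ and $I_k=I(kh)$. The \emph{exponential speed} is
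\[
\Sp=\liminf_{k\to\infty}\frac{-\log I_k}{kh}\in[0,\beta_+].
\]
A rule or schedule is \emph{synchronous} if all nodes always use the same level. In that case $\sigma_k=1$ means that round $k$ uses $\beta_+$, and $\sigma_k=0$ that it uses $\beta_-$. The \emph{cost} is $\liminf_T T^{-1}\sum_{k<T}\sigma_k$, the long-run form of the time ratio in \cite{LLL}.

For a fixed seed, a record determines a schedule, and hence a solution of \eqref{eq:dyn} for \emph{every} $\theta$. We write $I_k^\theta$ and $\Sp(\theta)$ when this matters.

\subsection{Notations}
Table~\ref{tab} lists the main symbols. Unless stated otherwise, $c$ and $C$ are positive constants that may change from line to line. They depend only on $K$, $\beta_\pm$, $h$, $i(0)$ and a fixed lower bound $\theta_0>0$ for the strengths considered. We write $x\asymp y$ for $cy\le x\le Cy$.

\begin{table}
\centering
\caption{Main symbols.}\label{tab}
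\begin{tabular}{|c|l|}\hline
$I_k$ & sum of the compromise probabilities at time $kh$\\\hline
$\xi_k$ & number of alarms in round $k$\\\hline
$\xi(J)$, $\Lambda(J)$ & $\sum_{k\in J}\xi_k$ and $\sum_{k\in J}I_k$, for a set $J$ of rounds\\\hline
$H$, $c^*$ & $h(\beta_+-\beta_-)$ and $H/(1-e^{-H})$\\\hline
$\ell_k$ & $\log\log k$\\\hline
\end{tabular}
\end{table}

By L\'evy's conditional Borel--Cantelli lemma, almost surely there are infinitely many alarms if and only if $\sum_kI_k=\infty$. We use this without further mention.

\section{Speed Limits for Sample-based Switching}\label{sec:limits}

\subsection{Comparing Two Attack Strengths}
The telescoping identity in \cite{LLL} turns \eqref{eq:dyn} into ${\rm d}i/{\rm d}t=(M-B)i$, where $B={\rm diag}(\beta_v)$ and
\[
M_{vu}=\theta K_{vu}(1-i_v)\prod_{u'<u}(1-\theta K_{vu'}i_{u'}).
\]
Entrywise, $(1-I)\theta K\le M\le\theta K$. Since ${\rm d}i_v/{\rm d}t\le1-(1+\beta_-)i_v$, we have $i_v\le1-c$, and hence $M\ge cK$, from time $h/2$ on. By irreducibility, the transition matrix of $M-B$ over any later interval of length $h/2$ has all its entries in $[c,C]$. Thus $i_v(t)\asymp I(t)$ for $t\ge h$. Also $I(t)\asymp I_k$ throughout round $k$.

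\begin{lemma}\label{lem:comp}
Let $\theta_0\le\theta<\theta'=\theta+\delta\le1$, and let $i,i'$ be the corresponding solutions under one schedule. Then $i\le i'$, and for integers $1\le s\le T$,
\begin{align}
\log(I_T'/I_T)+\sum_{k\le T}(I_k'-I_k)&\le C\delta T,\label{eq:up}\\
\log(I_T'/I_T)&\ge c\delta(T-s)-C\Lambda'[s,T).\label{eq:low}
\end{align}
\end{lemma}

\begin{proof}
The system is cooperative and increasing in $\theta$, so $i\le i'$. Solve $\dot z=-(M-B)^\top z$ backward from $z(Th)=\mathbf 1/I_T$. Then $z\cdot i\equiv1$, and the bound on transition matrices gives $z_v\asymp1/I$ on $[h,Th]$. The function $R=z\cdot i'$ satisfies
\[
R\ge1,\qquad R(Th)=I_T'/I_T,\qquad \dot R=z^\top(M'-M)i',\qquad z_vi_u'\asymp R
\]
on this interval. Gronwall's inequality gives $R(h)\le1+C\delta$. On each edge,
\[
c\delta-I'\le M_{vu}'-M_{vu}\le\delta-c(i_v'-i_v).
\]
The upper bound holds because the product in $M'$ is at most the product in $M$. Every node has an incoming edge, so
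\[
c\delta-CI'\le\frac{\rm d}{{\rm d}t}\log R\le C\delta-c(I'-I).
\]
Integrating the left inequality over $[sh,Th]$ gives \eqref{eq:low}. The right one gives $\log(I'_T/I_T)+c\int_h^{Th}(I'-I)\le C\delta T$. Finally, the vector field is Lipschitz in $i$ and increasing in $\theta$, so $\frac{\rm d}{{\rm d}t}(I'-I)\ge-C(I'-I)$. Hence $I_k'-I_k$ is at most $C$ times the integral of $I'-I$ over round $k$. Using the previous bound for $T$ and $T+1$ gives \eqref{eq:up}. \qed
\end{proof}

We note two consequences for a deterministic rule. Generate the samples for $\theta$ and $\theta'$ from the same uniform variables. The schedules agree until the records first differ, so \eqref{eq:up} gives
\begin{equation}\label{eq:tv}
\sum_\omega|\Pp_\theta(\omega)-\Pp_{\theta'}(\omega)|\le C\delta T,
\end{equation}
where $\omega$ runs over the records of rounds $0,\dots,T$. Moreover, alarms are more likely under $\theta'$, so each such record satisfies
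\begin{equation}\label{eq:lr}
\Pp_\theta(\omega)\le\Pp_{\theta'}(\omega)\exp\sum_{k=1}^{T}\frac{I_k'-I_k}{1-\max_vi_v'(kh)}.
\end{equation}

\subsection{Reducing Synchronous Switching to One Equation}
Let $w,r>0$ be left and right Perron vectors of $K$ with $\|r\|_1=w\cdot r=1$. Put $y_k=\log(w\cdot i(kh))$, so that $I_k\asymp e^{y_k}$.

\begin{lemma}\label{lem:scalar}
Under any synchronous schedule, for $k\ge1$,
\begin{equation}\label{eq:y}
y_{k+1}-y_k=H(\rho-\sigma_k)-a_kI_k,\qquad c\le a_k\le C.
\end{equation}
Suppose further that $0<\rho(\theta_*)<1$. There are $a,C>0$, depending on $\theta_*$, such that for each $\eps>0$ there are $\eta>0$ and an integer $d$ with the following property. If $|\theta-\theta_*|\le\eta$, $s>d$, $T\ge s+d$, and $I_k\le\eta$ for $s-d\le k\le T$, then
\begin{enumerate}
\item[(i)] $|\log I_k-y_k|\le\eps$ for $s\le k\le T$;
\item[(ii)] $\big|\sum_{s\le k<T}a_kI_k-a\Lambda[s,T)\big|\le\eps\Lambda[s,T)+C(I_s+I_T)$;
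\item[(iii)] $\Lambda[s,T)\le(1/c^*+\eps)(T-s)\max_{s\le k<T}I_k$, provided that $\rho(\theta_*)$ is irrational.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $Y=w\cdot i$ satisfies $\dot Y=(\theta\lambda-\beta)Y-Q$ with $Q=w^\top(\theta K-M)i$. On each edge $\theta K_{vu}i_v\le\theta K_{vu}-M_{vu}\le I$, so $Q\asymp I^2$. Integrating $\dot Y/Y$ over a round gives \eqref{eq:y}.

Below, ``close'' means uniformly as close as we wish, once $d$ is large and then $\eta$ is small. Write $\rho_*=\rho(\theta_*)$. The matrix $B$ is scalar and $(1-C\eta)\theta K\le M\le\theta K$. Hence for $t\in[sh,Th]$ the direction of $i(t)$ is close to that of $e^{\theta_*Kdh}i(t-dh)$. By the Perron--Frobenius theorem, $i/Y$ is close to $r$. This proves (i).

It also follows that $Q/Y^2$ is close to a constant $q>0$, the quadratic part of $Q$ evaluated at $r$ and $\theta_*$. So in a round with $\sigma_k=\sigma$, the numbers $a_k$ and $I_{k+1}/I_k-1$ are close to
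\[
\alpha_\sigma=qh\int_0^1e^{H(\rho_*-\sigma)x}{\rm d}x
\quad\text{and}\quad
\mu_\sigma=e^{H(\rho_*-\sigma)}-1,
\]
respectively. Define $a,\tilde a$ by $\alpha_\sigma=a+\tilde a\mu_\sigma$ for $\sigma=0,1$. Since $\mu_1<0<\mu_0$, the number $a$ lies between $\alpha_1$ and $\alpha_0$ and is positive. Now $|a_kI_k-aI_k-\tilde a(I_{k+1}-I_k)|\le\eps I_k$, and summation gives (ii).

For (iii), let $\bar I$ be the maximum and consider a block of $d_1$ rounds starting at $k$. Given $\eps_1>0$, by \eqref{eq:y} and (i) we may assume that
\[
|\log I_{k+j}-\log I_k-H(j\rho_*-n_j)|\le\eps_1\qquad(0\le j<d_1)
\]
with integers $n_j$. Put $x=(\log(\bar I/I_k)+\eps_1)/H$. The number $x-j\rho_*+n_j$ is nonnegative, so it is at least its fractional part. Therefore
\[
I_{k+j}\le\bar I\,e^{2\eps_1}e^{-H\{x-j\rho_*\}}.
\]
By Weyl's equidistribution theorem, the average of the last factor over $j<d_1$ tends to $\int_0^1e^{-Hf}{\rm d}f=1/c^*$, uniformly in $x$. Choose $d_1$ large and $\eps_1$ small, and then $d$ so large that an incomplete last block is negligible. \qed
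\end{proof}

Summing \eqref{eq:y} shows that every synchronous schedule with $I_k\to0$ has
\begin{equation}\label{eq:cost}
\text{cost}=\rho+\frac{\Sp}{\beta_+-\beta_-}.
\end{equation}
So no convergent synchronous schedule costs less than $\rho$, and exponential decay costs strictly more.

\subsection{Analyzing Exponential Targets}

\begin{theorem}\label{thm:exp}
Fix any rule.
\begin{enumerate}
\item[(a)] For each $\iota\ge0$ and almost every $\theta$, we have $\Pp_\theta(\sum_kI_k<\infty,\ \Sp=\iota)=0$. In particular, if $\iota>0$, then $\Pp_\theta(\Sp=\iota)=0$ for almost every $\theta$.
\item[(b)] Let $\iota>0$, and suppose that $\Pp_\theta(\Sp\ge\iota)=1$ for all $\theta\in[\theta_0,\theta_1]$. Then for each such $\theta$, $\Pp_\theta$-almost surely, the realized schedule also has speed at least $\iota$ against the strength $\theta_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix the seed. Only countably many records have finitely many alarms. For each of them, \eqref{eq:low} shows that $\Sp(\theta)$ is strictly decreasing on $\{\theta:\sum_kI_k^\theta<\infty\}$, so it equals $\iota$ at most once there. The event is therefore null for all but countably many $\theta$. Integrate over the seed and use Fubini's theorem.

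(b) By \eqref{eq:up}, $\Sp(\theta+\delta)\ge\Sp(\theta)-C\delta/h$. Take $0<\delta<h\iota/C$ with $\theta+\delta\le\theta_1$. For almost every seed, $\Pp_\theta$ is carried by records with finitely many alarms and $\Sp(\theta+\delta)>0$. Each of them has positive probability under $\theta+\delta$, because the infinite product defining that probability converges. Thus $\Pp_\theta\ll\Pp_{\theta+\delta}$, and finitely many such steps give $\Pp_\theta\ll\Pp_{\theta_1}$. The event $\{\Sp(\theta_1)<\iota\}$ is null for $\Pp_{\theta_1}$, hence for $\Pp_\theta$. \qed
\end{proof}

For a synchronous rule, (b) and \eqref{eq:cost} give a cost of at least $\rho(\theta_1)+\iota/(\beta_+-\beta_-)$, whatever the true strength.

The obstruction can be seen directly in the experiments of \cite{LLL}, where $\rho<0$. There are only finitely many alarms, so the window, which for large $t$ has length $t/3$, eventually contains none. All nodes then remain at $\beta_-$, and the speed is $\beta_--\theta\lambda$. The tracking observed there is thus a finite-horizon effect.

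\subsection{Analyzing Slower Targets}

\begin{theorem}\label{thm:gap}
For each $\theta_0>0$ there is $c_0>0$, depending only on $\theta_0$, $K$, $\beta_\pm$, $h$ and $i(0)$, such that for every rule and almost every $\theta\in[\theta_0,1]$, $\Pp_\theta$-almost surely,
\[
\Sp>0\qquad\text{or}\qquad\limsup_{k\to\infty}\frac{kI_k}{\log\log k}\ge c_0.
\]
For synchronous rules, $c_0$ can be replaced by $c^*$.
\end{theorem}

The proof counts geometric time scales. A trajectory that stays below the envelope and keeps producing alarms must produce them on many scales. On most of these scales, a slightly stronger attack would already have crossed the envelope, and it is hard to tell apart from the true one. But each strength has only one first crossing.

\begin{proof}
By Fubini's theorem we may assume that the rule is deterministic. Fix $p>0$, $k_0\ge16$, $\eps\in(0,1]$ and a compact interval $\Theta\subset[\theta_0,1)$. Put
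\[
\varphi_k=p\ell_k/k,\qquad\tau(\theta)=\inf\{k\ge k_0:I_k^\theta>\varphi_k\}.
\]
For each record, $\tau$ is nonincreasing in $\theta$. The event $\{\tau(\theta)=j\}$ is determined by the rounds before $j$. Let $\bar\Pp=\int_\Theta\Pp_\theta\,{\rm d}\theta$, a measure on pairs of a strength and a record. Our aim is to show, for suitable $p$, that
\[
\mathcal B=\{\tau(\theta)=\infty\text{ and there are infinitely many alarms}\}
\]
is $\bar\Pp$-null. Together with Theorem~\ref{thm:exp}(a) for $\iota=0$ and a union over $k_0$, this gives the dichotomy on $\Theta$ with the constant $p$.

Let $T_m=\lceil(1+\eps)^m\rceil$ and $s_m=\lfloor T_m/m^2\rfloor$. We call $(T_{m-1},T_m]$ \emph{cell} $m$, and we ignore finitely many initial cells. In the first two steps, constants may depend on all the fixed choices. Each cell meets at most $C\log N$ of the intervals $(s_m,T_m]$ with $m\le N$.

\smallskip\noindent\emph{Step one: on $\mathcal B$, many cells contain alarms.}
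Let $\Gamma_m$ be the part of $\mathcal B$ with no alarm in $(s_m,T_m]$. Split it according to the record $\omega$ up to round $s_m$ and the round $T$ of the next alarm. This gives
\[
\bar\Pp(\Gamma_m)\le\sum_\omega\max_{\theta\in\Theta}\Pp_\theta(\omega)\sum_{T>T_m}\int_\Theta I_T^\theta\,\mathbf 1\{\tau(\theta)>T\}\,{\rm d}\theta,
\]
where the integrand refers to $\omega$ continued without alarms. Order the finitely many maximizers and apply \eqref{eq:tv} to consecutive ones. We obtain $\sum_\omega\max_\theta\Pp_\theta(\omega)\le1+Cs_m$.

If $\tau(\theta')>T$ and $\theta<\theta'$, then \eqref{eq:low} with $s=\lceil T/2\rceil$ gives
\[
I_T^\theta\le\varphi_T\min\{1,e^{C\ell_T-c(\theta'-\theta)T}\}.
\]
Let $\theta'$ approach the supremum of such strengths in $\Theta$. The integral is then seen to be at most $C\ell_T^2/T^2$. Hence
\[
\bar\Pp(\Gamma_m)\le Cs_m\ell_{T_m}^2/T_m\le C(\log m)^2/m^2,
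\]
which is summable. Let $X_N$ count the cells $m\le N$ that contain an alarm and satisfy $\tau(\theta)>T_m$. By the Borel--Cantelli lemma,
\begin{equation}\label{eq:many}
\liminf_{N\to\infty}X_N\frac{\log N}{N}>0\qquad\bar\Pp\text{-almost everywhere on }\mathcal B.
\end{equation}

\smallskip\noindent\emph{Step two: a criterion for few cells.}
Call $m$ \emph{active} if $\tau(\theta)>T_m$ and $TI_T\ge\ell_T^{-2}$ for some $T$ in cell $m$. For a constant $A>0$, put $\delta_m=A\ell_{T_m}/T_m$ and $\theta'=\theta+\delta_m$. Suppose that there is $\zeta\in(0,1)$ such that, for all large $m$, all $\theta\in\Theta$ and all records:
\begin{enumerate}
\item[(P1)] if $m$ is active, then $\tau(\theta')\le T_m$;
\item[(P2)] if $\tau(\theta')=j\le T_m$, then the record $\omega$ before round $j$ satisfies $\Pp_\theta(\omega)\le m^\zeta\,\Pp_{\theta'}(\omega)$.
\end{enumerate}
Then
\[
\Pp_\theta(m\text{ active})\le\Pp_\theta\big(\tau(\theta')\le s_m<\tau(\theta)\big)+m^\zeta\,\Pp_{\theta'}\big(s_m<\tau(\theta')\le T_m\big).
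\]
Put $F(\theta)=\Pp_\theta(\tau(\theta)\le s_m)$. By \eqref{eq:tv}, the first term is at most $F(\theta')-F(\theta)+C\delta_ms_m$. Its integral over $\Theta$ is at most $\delta_m+C\delta_ms_m$, which is summable. Integrate the second term with respect to $\theta'$. Each value of $\tau(\theta')$ lies in at most $C\log N$ of the intervals, so
\[
\sum_{m\le N}\bar\Pp(m\text{ active})\le CN^\zeta\log N.
\]
An inactive cell counted by $X_N$ contains an alarm in a round with $I_T<1/(T\ell_T^2)$. The expected number of such alarms up to $T_N$ is at most $CN/(\log N)^2$. Hence $\int X_N\,{\rm d}\bar\Pp=o(N/\log N)$. Fatou's lemma and \eqref{eq:many} now give $\bar\Pp(\mathcal B)=0$.

It remains to verify (P1) and (P2). Write $\ell=\ell_{T_m}\sim\log m$. If (P1) fails, then $I'_k\le\varphi_k$ for $k_0\le k\le T_m$, and some $T$ in cell $m$ has
\begin{equation}\label{eq:fail}
\log(I_T'/I_T)\le\log(p\ell^3)=o(\ell).
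\end{equation}

\smallskip\noindent\emph{Step three: arbitrary rules.}
Take $\eps=1$. The constants in this step do not depend on $p$, $A$, $k_0$ or $\Theta$. If (P1) fails, \eqref{eq:low} with $s=\lceil T/2\rceil$ gives $\log(I_T'/I_T)\ge(cA-Cp)\ell$. This contradicts \eqref{eq:fail} when $A=C'p$ with $C'$ large. By \eqref{eq:up}, the sum in \eqref{eq:lr} over the rounds up to $T_m$ is at most $CA\ell$. So (P2) holds with $\zeta=1/2$ when $p=c_0$ is small enough. Letting $\Theta$ increase to $[\theta_0,1)$ proves the first assertion.

\smallskip\noindent\emph{Step four: synchronous rules.}
By \eqref{eq:y}, $\rho<0$ implies $\Sp>0$, and $\rho>1$ implies $I_k\not\to0$. Rational values of $\rho$ form a null set. It therefore suffices to treat a neighborhood $\Theta$ of each $\theta_*\in(\theta_0,1)$ with $\rho(\theta_*)\in(0,1)$ irrational, since countably many of these neighborhoods cover all such points.

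Let $p<c^*$ and choose $\nu$ with $p/c^*<\nu<1$. Take $a$ from Lemma~\ref{lem:scalar} and put $A=\nu a/(h\lambda)$. Let $\eps$ be small, take $\eta$ from the lemma, and let $\Theta$ lie within $\eta/2$ of $\theta_*$. Put $\Delta_k=y_k'-y_k\ge0$. Subtracting the two versions of \eqref{eq:y} gives
\begin{equation}\label{eq:diff}
\Delta_T-\Delta_s=\nu a\ell\,\frac{T-s}{T_m}-\sum_{s\le k<T}(a_k'I_k'-a_kI_k).
\end{equation}

Suppose that (P1) fails. Take $T$ from \eqref{eq:fail} and $s=\lceil(1-\eps)T\rceil$. The left side of \eqref{eq:diff} is at most $o(\ell)$. By Lemma~\ref{lem:scalar}(ii) and (iii) for $\theta'$, the right side is at least
\[
a\ell\,\frac{T-s}{T_m}\Big(\nu-\frac{p}{c^*}-O(\eps)\Big)-C.
\]
For small $\eps$ this grows like a positive multiple of $\ell$, a contradiction.

For (P2), take $s=\lceil\eps T_m\rceil$. By \eqref{eq:up}, the rounds up to $2s$ contribute $O(\eps)\ell$ to the sum in \eqref{eq:lr}, and $\Delta_s=O(\eps)\ell$. If $j>2s$, use \eqref{eq:diff} with $T=j-1$, and apply Lemma~\ref{lem:scalar}(ii) to both strengths. Since $\Delta_T\ge0$ and $\Lambda[s,T)\le\Lambda'[s,T)\le p\ell\log(1/\eps)+1$, we obtain
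\[
\Lambda'[s,T)-\Lambda[s,T)\le\big(\nu+O(\eps\log(1/\eps))\big)\ell.
\]
For $s\le k<j$, the denominators in \eqref{eq:lr} are at least $1-\varphi_s=1-o(1)$, and round $j-1$ contributes $o(1)$. So (P2) holds with $\zeta=(1+\nu)/2$ when $\eps$ is small. Finally, let $p$ increase to $c^*$. \qed
\end{proof}

Both kinds of uncertainty are needed for the gap. Let $0<\rho<1$. If $\theta$ is known, a schedule with $\sum_{j<k}\sigma_j=\rho k+(2/H)\log k+O(1)$ gives $I_k\asymp k^{-2}$ by \eqref{eq:y}. In particular, the exceptional set of strengths cannot be removed. If instead $I_k$ is observed exactly, one may choose $\beta_+$ precisely when $I_k\ge k^{-2}$. By \eqref{eq:y}, this gives the same order without knowledge of $\theta$.

\section{A Sample-based Parameter Switching Method}\label{sec:rule}

\subsection{Designing the Switching Rule}
The rule keeps an estimate $\hat\rho_k$, intended to approach $\rho$ from below, and raises it at each alarm. It uses $\beta_+$ in a fraction $\hat\rho_k+b_k$ of the rounds, where the margin $b_k$ shrinks. If alarms become too rare, it assumes that the estimate has overshot and starts again.

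\begin{definition}[alarm-counting rule]\label{def:rule}
Use $\beta_+$ in round $0$ and start an \emph{attempt} in round $1$. An attempt that starts at time $j_0h$ gives that round the label $k_0=j_0^2+16$ and counts on from there. For $k\ge k_0$ put
\[
L_k=k_0+\log\log k,\qquad\kappa_k=(\log L_k)^{1/3},\qquad b_k=\frac{L_k}{k\kappa_k}.
\]
Starting from $\hat\rho_{k_0}=f_{k_0}=0$, set
\begin{align*}
\pi_k&=\min\{1,\hat\rho_k+b_k\},&\sigma_k&=\lfloor f_k+\pi_k\rfloor,\\
f_{k+1}&=f_k+\pi_k-\sigma_k,&\hat\rho_{k+1}&=\hat\rho_k+\kappa_k\xi_k/k.
\end{align*}
If $k=\lceil sL_s\rceil$ for some integer $s\ge k_0$ with $\hat\rho_k-\hat\rho_s<b_s/4$, start a new attempt in round $k$ instead.
\end{definition}

The rule is deterministic and synchronous. It does not use $G$, $K$, $\theta$, $h$, $i(0)$ or the values of $\beta_\pm$.

\subsection{Analyzing the Switching Rule}

\begin{theorem}\label{thm:rule}
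Let $0<\rho<1$. Under the rule of Definition~\ref{def:rule}, almost surely, there are finitely many attempts, the fraction of rounds at $\beta_+$ tends to $\rho$, we have $I_k\ge k^{-1}(\log k)^{-o(1)}$, and
\[
\limsup_{k\to\infty}\frac{kI_k}{\log\log k}\le
\begin{cases}c^*&\text{if $\rho$ is irrational},\\ e^H&\text{if $\rho$ is rational}.\end{cases}
\]
For almost every $\theta$ with $0<\rho(\theta)<1$, the upper limit equals $c^*$ almost surely.
\end{theorem}

\begin{proof}
We study one attempt in its own labels, conditioned on the past and continued forever without restarting. Constants may now depend on $\theta$, but not on $k_0$. In the first three steps, asymptotic statements are uniform over $k_0\le k$ as $k\to\infty$. Note that $b_k$ decreases, $b_{qk}\sim b_k/q$ for fixed $q$, $kb_k=o(L_k)$ and $\kappa_k/k=o(b_k)$.

Put $x_k=y_k-Hf_k$ and $D_k=\rho-\hat\rho_k$. Since $0\le f_k<1$, we have $I_k\asymp e^{x_k}$. The sequence $D_k$ is nonincreasing, and \eqref{eq:y} becomes
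\begin{equation}\label{eq:x}
x_{k+1}-x_k=g_k-a_kI_k,\qquad g_k=H\max\{\rho-1,\ D_k-b_k\}.
\end{equation}
If $g_j\le g$ for $s\le j<k$, where $0\le g\le H$, then $e^{-x_{j+1}}\ge e^{-g}(e^{-x_j}+c)$. Iterating, separately for $(k-s)g\le1$ and $(k-s)g>1$, gives
\begin{equation}\label{eq:logistic}
I_k\le C\Big(g+\frac1{1/I_s+k-s}\Big).
\end{equation}

Let $J$ be a bounded set of rounds, each selected before its samples are seen. Then $\mathbb E\exp(\mu\xi(J)-(e^\mu-1)\Lambda(J))\le1$ for every real $\mu$. For $L>1$ and $0<\eps<1$, the choices $e^\mu=\sqrt L$ and $e^\mu=\eps$ give
\begin{align}
\Pp\big(\Lambda(J)\le\sqrt L,\ \xi(J)>6L/\log L\big)&\le e^{-2L},\label{eq:c1}\\
\Pp\big((1-\eps)\Lambda(J)>(1+\eps)L+\xi(J)\log(1/\eps)\big)&\le e^{-(1+\eps)L}.\label{eq:c2}
\end{align}
A \emph{window} is a set of rounds $[s,2s)$ with $s=2^mk_0$. Call it \emph{regular} if:
\begin{enumerate}
\item[(R1)] its rounds with $kI_k\le1$ contain at most $6L_s/\kappa_s^3$ alarms;
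\item[(R2)] the set $J$ of its rounds with $D_k\le b_{2s}$ has $\Lambda(J)>\sqrt{L_s}$ or $\xi(J)\le6L_s/\kappa_s^3$;
\item[(R3)] $\Lambda[s,2s)\le3L_s+2\xi[s,2s)$.
\end{enumerate}
By \eqref{eq:c1}, and \eqref{eq:c2} with $\eps=1/2$, a window is irregular with probability at most $3e^{-3L_s/2}$. These probabilities sum to at most $Ce^{-k_0}$. Observe also that $6L_s/\kappa_s^3$ alarms in the window lower $D$ by at most $Cb_s/\kappa_s$.

\smallskip\noindent\emph{Step one: the state does not fall far below $1/k$.}
Let $s$ be large, with $D_s\ge b_s/4$ and $x_s\ge-\log s-sb_s$. Suppose that all windows meeting $[s,\infty)$ are regular and that $kI_k\le1$ for $s<k<T$. By (R1) and a geometric sum over the windows,
\[
D_T\ge D_s-n\kappa_s/s-Cb_s/\kappa_s\ge b_s/5.
\]
So $x_{k+1}-x_k\ge H(b_s/5-b_k)-C/k$ for $s<k<T$. This is always at least $-Hb_s$, and it is at least $Hb_s/20$ once $k\ge10s$. Round $s$ lowers $x$ by at most $C$. Therefore
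\begin{equation}\label{eq:dip}
x_T\ge-\log T-CTb_T.
\end{equation}
Since $x$ is bounded above, it also follows that $kI_k\le1$ cannot hold for all $k>s$.

The hypothesis on $x_s$ holds if $sI_s>1$. It also holds for $s=k_0$ when $k_0$ is large, because the speed of decay never exceeds $\beta_+$ and so $x_{k_0}\ge-C\sqrt{k_0}$. To obtain \eqref{eq:dip} at a given $T$, we take for $s$ the last earlier round with $sI_s>1$, or $k_0$ if there is none.

\smallskip\noindent\emph{Step two: the estimation error contracts.}
Put $Z_k=kD_k$. Let $[s,2s)$ be a regular window with $s$ large and $D_{2s}\ge0$, and suppose that \eqref{eq:dip} holds at $s$. By \eqref{eq:logistic} with $g=HD_s$, we have $sI_{2s}\le C(1+Z_s)$. Hence $x_{2s}-x_s\le\log(1+Z_s)+o(L_s)$. Summing \eqref{eq:x} gives
\[
HsD_{2s}\le C\Lambda[s,2s)+\log(1+Z_s)+o(L_s).
\]
The update of $\hat\rho$ gives $\xi[s,2s)\le2Z_s/\kappa_s$. Using (R3) and $\kappa_s\to\infty$, we find a constant $C_1\ge1$ such that
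\begin{equation}\label{eq:contract}
Z_{2s}\le C_1L_s+Z_s/2,\qquad sI_{2s}\le C(1+Z_s).
\end{equation}

\smallskip\noindent\emph{Step three: there are finitely many attempts.}
Let $k_0$ be large and suppose that all windows are regular. We prove by induction over $s=2^mk_0$ that
\begin{equation}\label{eq:inv}
D_s\ge0.9\,b_s,\qquad Z_s\le2C_1L_s,\qquad sI_s\le L_s^2.
\end{equation}
This holds at $k_0$, since $D_{k_0}=\rho$, $b_{k_0}\to0$ and $L_{k_0}\ge k_0$.

Assume \eqref{eq:inv} up to $s$. By \eqref{eq:logistic}, $sI_k\le CL_s^2$ throughout $[s,2s)$. The set $J$ in (R2) is a final segment of the window, possibly empty, and $g_k\le0$ on it. So \eqref{eq:logistic} with $g=0$ gives $\Lambda(J)\le C\log L_s\le\sqrt{L_s}$. We have $s\notin J$, and the last round outside $J$ lowers $D$ by at most $n\kappa_{2s}/s$. Hence (R2) gives
\[
D_{2s}\ge b_{2s}-n\kappa_{2s}/s-Cb_s/\kappa_s\ge0.9\,b_{2s}.
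\]
By monotonicity, $D_k\ge0.4\,b_k$ for all $k\le2s$. Step one now gives \eqref{eq:dip} at $s$, and \eqref{eq:contract} completes the induction.

Thus $0.4\,b_k\le D_k\le CL_k/k$ for all $k\ge k_0$. For any $s\ge k_0$ and $k=\lceil sL_s\rceil$, we have $L_k\le2L_s$, so
\[
\hat\rho_k-\hat\rho_s=D_s-D_k\ge0.4\,b_s-C/s\ge b_s/4.
\]
Every sufficiently late attempt is therefore the last with conditional probability at least $1/2$. Almost surely there is a last attempt.

\smallskip\noindent\emph{Step four: the order of decay.}
Consider the last attempt. Its labels differ from the true ones by a constant, and $L_k\sim\log\log k$. By the Borel--Cantelli lemma, applied to each attempt, all its late windows are regular.

The attempt never restarts, so it has infinitely many alarms, and $\sum_kI_k=\infty$. If some $D_k$ were negative, \eqref{eq:x} would force exponential decay. Hence $D_k\ge0$ for all $k$, and the absence of a restart gives $D_s\ge b_s/4$ for all $s$.

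By Step one, $kI_k>1$ infinitely often. (That part of the argument does not use the hypothesis on $x_s$.) Hence \eqref{eq:dip} holds for all large $T$, which is the claimed lower bound on $I_k$. Then \eqref{eq:contract} and \eqref{eq:logistic} give
\[
D_k=O(L_k/k),\qquad I_k=O(L_k/k).
\]
In particular $\pi_k\to\rho$. The partial sums of $\sigma_k$ and $\pi_k$ differ by less than $1$, so the fraction of rounds at $\beta_+$ tends to $\rho$.

\smallskip\noindent\emph{Step five: the constant.}
Take $a$ from Lemma~\ref{lem:scalar} with $\theta_*=\theta$. Fix $\eps\in(0,1)$, and let $T=\lceil(1+\eps)^m\rceil$ and $s=\lceil\eps T\rceil$. Then $\xi[s,T)\le TD_s/\kappa_s=o(L_T)$. By \eqref{eq:c2} and the Borel--Cantelli lemma, almost surely,
\[
\Lambda[s,T)\le\Big(\frac{1+\eps}{1-\eps}+o(1)\Big)L_T\qquad(m\to\infty).
\]
Step four gives $x_T-x_s\le o(L_T)$, and $\sum_{s\le k<T}b_k=o(L_T)$. So \eqref{eq:x} and Lemma~\ref{lem:scalar}(ii) give $H(T-s)D_T\le a\Lambda[s,T)+o(L_T)$. Since $D$ is monotone and $\eps$ is arbitrary,
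\begin{equation}\label{eq:g}
\limsup_{k\to\infty}kg_k/L_k\le a.
\end{equation}

Put $\bar c=\int_0^1e^{Hf}{\rm d}f=e^H/c^*$ if $\rho$ is irrational, and $\bar c=1$ otherwise. We have $x_{k+1}-x_k\to0$, and $I_k\sim e^{x_k+Hf_k}$ by Lemma~\ref{lem:scalar}(i). For fixed $j$, we also have $f_{k+j}\equiv f_k+j\rho+o(1)$ modulo $1$. Apply Lemma~\ref{lem:scalar}(ii), together with Weyl's theorem in the irrational case and $f_j\ge0$ in the rational case. For a large fixed $d$ and all large $k$, this gives
\[
\sum_{k\le j<k+d}a_jI_j\ge(1-\eps)\,ad\,\bar c\,e^{x_k}.
\]
Here the boundary term in (ii) is at most $Ce^{x_k}$, and is absorbed because $d$ is large. By \eqref{eq:x} and \eqref{eq:g}, the sequence $W_k=\bar c\,ke^{x_k}/L_k$ therefore satisfies
\[
\log\frac{W_{k+d}}{W_k}\le\frac dk\Big[1+aL_k\big(1+\eps-(1-\eps)W_k\big)\Big]
\]
for large $k$. The right side is at most $o(1)$. It is at most $-d/k$ whenever $W_k\ge(1+2\eps)/(1-\eps)$ and $k$ is large. The harmonic series diverges on each residue class modulo $d$, so $\limsup W_k\le(1+2\eps)/(1-\eps)$. Letting $\eps\to0$ and using $f_k<1$, we obtain $\limsup kI_k/L_k\le e^H/\bar c$, which is the stated bound.

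Finally, $\Sp=0$ by the lower bound on $I_k$. Theorem~\ref{thm:gap} then gives equality for almost every $\theta$. \qed
\end{proof}

\section{Conclusion}\label{sec:end}
Replacing probability-states by sample-states changes the set of speeds that a defender can realize. For almost every unknown attack strength, a prescribed exponential speed is missed, and subexponential decay cannot be $o(\log\log k/k)$. For synchronous rules of least cost, the best envelope constant is $H/(1-e^{-H})$ on every strongly connected network, for almost every strength whose threshold lies between the two levels. These statements are asymptotic and concern the sampling model of \cite{LLL}. The parameters of Definition~\ref{def:rule} were chosen for the proof, and we make no claim about short horizons.

Several questions remain open. What is the best constant when nodes may use different levels, or when each node sees only its own samples? Can the envelope $c^*\log\log k/k$ itself be respected from some round on at least cost? How fast must the sampling frequency grow before an exponential target can be tracked?

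\end{document}
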